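# The Cost of Trace-Class Noise: Sharp Sampling Rates for Diffusion Models in Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-dimensional diffusion models are meant to generate functions in a number of steps that does not grow with the resolution. For data in a Sobolev ball of smoothness $s$, we determine the accuracy that an arbitrary sampler can reach, uniformly in the resolution, from the exact score. If the ball is not contained in the Cameron–Martin space of the noise, the optimal Wasserstein error after $N$ evaluations is of order $(\log N)^{-s}$. Otherwise the rate is polynomial. For noise eigenvalues $i^{-2\beta}$ with $1/2<\beta\le s$, the optimal error after $R$ rounds of polynomially many evaluations is $R^{-(1+2s-2\beta)}$, up to logarithms. Both lower bounds come from one phenomenon: when the noise covariance is fixed, sampling logarithmically many coordinates can cost as much as sampling all of them.

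## 1 Introduction

Diffusion models (Song et al., 2021) have been extended to Hilbert spaces by replacing white noise with a $Q$-Wiener process (Kerrigan et al., 2023; Hagemann et al., 2023; Lim et al., 2023). Pidstrigach et al. (2024) study the choice of $Q$, and use support in a Cameron–Martin ball as a sufficient condition for well-posedness. Na et al. (2025) derive a probability-flow ODE (PF-ODE) in this setting to lower the number of function evaluations (NFE). They leave open the design of faster solvers and the analysis of discretization error. Behind both problems is the question of which accuracy a given NFE can buy at all resolutions.

Much is now known in $\mathbb R^d$. With accurate scores, $\tilde O(\sqrt d)$ parallel rounds suffice (Anari et al., 2025), and so do $\tilde O(\sqrt d)$ evaluations (Wang and Zhang, 2026). There are also bounds in terms of an intrinsic dimension (Chen et al., 2026; arXiv:2612.31494). In the other direction, Xun and Price (2026) prove that $\tilde\Omega(\sqrt d)$ evaluations are needed. Kou and Wang (2026), following Karp et al. (1988) and Anari et al. (2024), prove that $\tilde\Omega(d^{1/3})$ rounds are needed for near-isotropic targets.

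These two lower bounds for diffusion use errors in the score, and they test the sample in total variation. In a function space the error is measured in a norm that barely sees high frequencies. One might therefore hope that high frequencies cost nothing, at least when the score is exact. We show that they determine the cost.

**Contributions.**

- We prove a dichotomy at the Cameron–Martin space (Theorem 3.1). If the data class is not contained in it, accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/s}))$ exact evaluations. The lower bound covers every solver for the PF-ODE and for the reverse SDE.
- For power-law noise on the other side of the threshold, we find the optimal exponent in the number of rounds. Every trace-class power law is strictly slower than white noise.
- We prove that sampling only $O(\log d)$ coordinates of a bounded law on $\mathbb R^d$ can take $\tilde\Omega(\sqrt d)$ rounds of polynomially many exact evaluations (Theorem 3.2).

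## 2 Preliminaries

### 2.1 The logarithmic gradient

Let $\mathcal H$ be a Hilbert space with orthonormal basis $\{\varphi_i\}$, and write $u_i=\langle u,\varphi_i\rangle$. Let $Q\varphi_i=\lambda_i\varphi_i$, where $\lambda_i>0$ and $\sum_i\lambda_i<\infty$. The Cameron–Martin space $\mathcal H_Q$ has inner product $\langle u,v\rangle_Q=\sum_i u_iv_i/\lambda_i$.

Up to scaling, the marginals of the VP, VE and sub-VP SDEs started from $\mathbf P_0$ are the laws $\mathbf P_0*\mathcal N(0,Q/t)$ with $t>0$. Suppose that $X\sim\mathbf P_0$ is bounded and has finitely many modes. The logarithmic gradient (score) of this marginal along $\mathcal H_Q$ is then defined at every $u$. It equals $t(\mathsf m_t(tu)-u)$, where

$$\mathsf m_t(y)=\frac{\mathbb E\big[X\exp(\langle y,X\rangle_Q-t\|X\|_Q^2/2)\big]}{\mathbb E\big[\exp(\langle y,X\rangle_Q-t\|X\|_Q^2/2)\big]}.$$

### 2.2 Samplers and minimax error

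**Data.** For $s>0$ let $\mathcal K_s=\{u:\sum_i i^{2s}u_i^2\le1\}$. Let $\mathcal P_{s,d}$ be the set of laws on $\mathcal K_s\cap\operatorname{span}(\varphi_1,\dots,\varphi_d)$. We call $d$ the resolution.

**Samplers.** A sampler is a randomized algorithm that knows $Q$, $s$ and $d$. In each round it submits a batch of pairs $(t,y)$ and receives the exact values $\mathsf m_t(y)$. Other computation is free. It has *budget* $(R,N)$ if, on every input, it makes at most $N$ evaluations and uses at most $R$ rounds in expectation. We study

$$\mathcal E(R,N)=\sup_d\ \inf_{\text{samplers of budget }(R,N)}\ \sup_{\mathbf P_0\in\mathcal P_{s,d}}W_2\big(\operatorname{Law}(\text{output}),\mathbf P_0\big).$$

## 3 Sampling Rates in Function Spaces

We address the following question.

> *How fast can the sampling error decay, uniformly in the resolution, and how does this depend on the noise?*

Note that $\mathcal K_s\subset\mathcal H_Q$ if and only if $\inf_i\lambda_ii^{2s}>0$. The next theorem is proved in Appendix B.

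**Theorem 3.1.** *There are constants $c,C,A>0$, depending only on $s$ and $Q$, with the following properties.*

1. *If $\mathcal K_s\not\subset\mathcal H_Q$, then for all $N\ge C$ and $1\le R\le N$,*
$$c(\log N)^{-s}\le\mathcal E(R,N)\le C(\log N)^{-s}.$$
2. *If $\mathcal K_s\subset\mathcal H_Q$, then $\mathcal E(R,N)\le C(\log R)/R$ for $R\ge C$ and $N\ge R^A$.*
3. *If $\lambda_i\asymp i^{-2\beta}$ with $1/2<\beta\le s$, then for $R\ge C$ and $N\ge R^A$,*
$$c(\log N)^{-C}R^{-(1+2s-2\beta)}\le\mathcal E(R,N)\le C(\log R)^{C}R^{-(1+2s-2\beta)}.$$
*The lower bound holds for every $N\ge R\ge C$.*

The lower bounds follow from a finite-dimensional statement, proved in Appendix C.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for $N\ge C$ and $1\le R\le N$, some $k\le C\log N$ and $k'\le CR^2\log^2N$ have the following property. Consider a randomized algorithm with output in $\mathbb R^k$ that accesses a law $\mu$ on matrices $x\in[-C,C]^{k\times k'}$. It makes at most $N$ queries in at most $R$ rounds. A query $(\theta,t)\in\mathbb R^{k\times k'}\times\mathbb R^k$ returns the exact values of $\int f\,d\mu$ and $\int xf\,d\mu$, where*

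$$f(x)=\exp\Big(\sum_{i,j}\theta_{ij}x_{ij}-\tfrac12\sum_{i,j}t_ix_{ij}^2\Big).\tag{1}$$

*Then there are a law $\mu$ and a finite set $\mathcal U\subset\mathbb R^k$ such that the first column of $x\sim\mu$ lies in $\mathcal U$ with probability at least $1/5$, while the output is within distance $\sqrt k$ of $\mathcal U$ with probability at most $1/20$.*

In the hard law, the other columns encode a clique of a random graph. Small random perturbations of the weights prevent exact answers from enlarging the known cliques by more than $O(\log N)$ vertices per round. The first column is biased toward $\mathcal U$ only when the clique is large. Since $t_i$ is shared by all columns, a combination of queries that resolves the first column must also resolve the others, and it then misses the cliques that have not been found.

## 4 Examples

**Setting.** Let $\mathcal H=L^2(\mathbb T^D)$ with its Fourier basis, and let the data lie in a ball of $H^\sigma$. Then $s=\sigma/D$.

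**Discussions.** For Bessel noise $Q=(1-\Delta)^{-a}$ with $D/2<a\le\sigma$, the optimal exponent is $1+2(\sigma-a)/D$. For $a>\sigma$ the rate is logarithmic, and the same is true for a periodic Gaussian kernel. If $\sigma\le D/2$, as for functions with jumps, then $i^{-2s}$ is not summable. In that case *every* trace-class $Q$ diagonal in this basis gives the logarithmic rate.

For comparison, the sampler of Appendix B.3 also works with white noise at each finite resolution. Returning only its first $J\asymp T^{1/(1+2s)}$ modes gives squared error $O(J/T+J^{-2s})$, hence error $O((R/\log R)^{-2s})$. Trace-class power-law noise thus loses at least $2\beta-1>0$ in the exponent.

## 5 Conclusion and Future Work

The noise covariance limits every sampler, and inclusion in the Cameron–Martin space separates polynomial from exponential cost.

Our bounds are worst-case. They concern the score of the full data under a scalar noise schedule, so they do not apply to models trained on truncated data or with frequency-dependent schedules. In part 3 the matching upper bound counts rounds; for sequential NFE we prove only the lower bound. It remains to identify data classes, such as solutions of particular PDEs, on which smooth noise is harmless.

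## References

- N. Alon (1995). Tools from higher algebra. *Handbook of Combinatorics*.
- N. Anari, C. Baronio, C. Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong (2025). Parallel sampling via autospeculation. arXiv:2511.07869.
- N. Anari, R. Gao, A. Rubinstein (2024). Parallel sampling via counting. arXiv:2408.09442.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- P. Hagemann et al. (2023). Multilevel diffusion: infinite dimensional score-based diffusion models for image generation. Preprint.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- S. Janson, A. Ruciński (2004). The deletion method for upper tail estimates. *Combinatorica*.
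- R. Karp, E. Upfal, A. Wigderson (1988). The complexity of parallel search. *JCSS*.
- G. Kerrigan, J. Ley, P. Smyth (2023). Diffusion generative models in infinite dimensions. *AISTATS*.
- Y. Kou, Y. Wang (2026). Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- S. Lim et al. (2023). Score-based generative modeling through stochastic evolution equations in Hilbert spaces. *NeurIPS*.
- K. Na, J. Lee, S.-Y. Yun, S. Lim (2025). Probability-flow ODE in infinite-dimensional function spaces. arXiv:2503.10219.
- D. Newman, H. Shapiro (1964). Jackson's theorem in higher dimensions. *On Approximation Theory*.
- J. Pidstrigach, Y. Marzouk, S. Reich, S. Wang (2024). Infinite-dimensional diffusion models. *JMLR*.
- *Settling the query complexity of diffusion model sampling* (2026). arXiv:2612.31494.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
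- S. Wang, X. Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Z. Xun, E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

# Appendix

## A Mathematical Preliminaries

**Auerbach bases.** An $M$-dimensional normed space has a basis of unit vectors $g_l$ such that every $g=\sum c_lg_l$ satisfies $|c_l|\le\|g\|$. For a subspace of $L^1$ on a finite probability space, the *envelope* $\kappa=\sum|g_l|$ therefore satisfies $\mathbb E\kappa=M$ and $|g|\le\kappa\,\mathbb E|g|$ pointwise.

**Warren's bound** (see Alon, 1995). If $n\ge k$, then $n$ real polynomials of degree at most $d$ in $k$ variables realize at most $(8edn/k)^k$ sign vectors in $\{-,0,+\}^n$.

**Landau's lemma.** In a finite tournament, a vertex of maximal out-degree reaches every other vertex in at most two steps.

## B Proof of Theorem 3.1

### B.1 Lower bounds

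Stop a sampler of budget $(R,N)$ after $R'=\min(100R,N)$ rounds. This changes its output with probability at most $1/100$. Take $k,k'$ from Theorem 3.2 for $(R',N)$. Given $a_i>0$ and an injection $\iota:[k]\times[k']\to\mathbb N$ with $\iota(i,1)=i$, embed matrices by

$$x\mapsto X=\sum_{i,j}a_i\lambda_{\iota(i,j)}^{1/2}\,x_{ij}\,\varphi_{\iota(i,j)}.$$

Then $\|X\|_Q^2=\sum_{i,j} a_i^2x_{ij}^2$, so one query of the form (1) answers one evaluation. If the image of $[-C,C]^{k\times k'}$ lies in $\mathcal K_s$, Theorem 3.2 gives

$$\mathcal E(R,N)\ge c\sqrt k\,\min_{i\le k}a_i\lambda_i^{1/2}.$$

For part 1, set $a_i\lambda_i^{1/2}=ck^{-s-1/2}$. The first column then contributes at most $1/2$ to $\sum i^{2s}X_i^2$. Since $\liminf\lambda_ii^{2s}=0$, the other entries can be placed on modes where they also contribute at most $1/2$. Hence $\mathcal E\ge ck^{-s}$.

For part 3, use the first $kk'$ modes and set $a_i=c(kk')^{-(1+2s-2\beta)/2}$. The image lies in $\mathcal K_s$, and the bound follows from $kk'\le CR^2\log^3N$.

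### B.2 The upper bound in part 1

We use a positive polynomial kernel on the ball, in the spirit of Newman and Shapiro (1964). For $x$ in the unit ball of $\mathbb R^n$, let $\tilde x=(x,\pm\sqrt{1-|x|^2})$ with a random sign. Draw $y\in S^n$ with density proportional to $(1+\langle\tilde x,y\rangle)^D$. Then $|\tilde x-y|^2/4$ has law $\operatorname{Beta}(n/2,D+n/2)$, so $\mathbb E|\tilde x-y|^2\le2n/D$. Averaged over the sign, the density is a polynomial in $x$ of degree at most $D$.

For $0\le j<J$, the modes in $[2^j,2^{j+1})$ lie in a ball of radius $2^{-js}$. Apply the rescaled kernel independently to each block, with $D_j=\lceil2^{j+(2s+1)(J-j)}\rceil$. Discard the lifted coordinates and the higher modes. This moves $X$ by $O(2^{-sJ})$ in $L^2$.

The resulting law depends continuously, in total variation, on the moments of $X$ of degree at most $D_j$ in each block $j$. Their multi-indices $\alpha$ form a downward closed set of size $\prod_j\binom{D_j+2^j}{2^j}\le e^{C2^J}$.

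In one round, evaluate $\mathsf m_t$ at the points $y$ with $y_i=\eta\lambda_i\alpha_i$. As $t\to0$ and then $\eta\to0$, finite differences of the answers give the corresponding cumulants, and hence moments, uniformly over $\mathcal P_{s,d}$. For small enough $\eta$ and $t$, any two laws in $\mathcal P_{s,d}$ with the same answers are therefore within $O(2^{-sJ})$ in $W_2$. Output a sample from any such law, with $2^J\asymp\log N$.

### B.3 The upper bounds in parts 2 and 3

We use a stopping-time version of speculative sampling (Anari et al., 2025) and the martingale analysis of Benton et al. (2024). Work in the coordinates $X_i/\sqrt{\lambda_i}$, in which $|X|\le C$.

Let $Y_t=tX+B_t$ with $B_t$ a standard Brownian motion. Then $M_t=\mathsf m_t(Y_t)=\mathbb E[X\mid Y_t]$ is a martingale, and it is the drift of $Y$ in its own filtration. Let $T$ be a large power of two. Estimating the first $J$ coordinates by $Y_t/t$ and the others by zero shows that, for $t\le T$,

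$$t\,\mathbb E|X-M_t|^2\le d_T:=\min_{J\ge0}\Big(J+T\sup_{i>J}(\lambda_ii^{2s})^{-1}\Big).$$

By Girsanov's theorem, the relative entropy of $Y$ on the grid of step $\eta=T^{-8}$ with respect to its Euler chain is at most $\eta\,\mathbb E|M_T-M_0|^2/2$. The total variation distance is thus $O(T^{-4})$.

Cut a path into segments. A segment starting at $\tau$ ends at the first grid time $\tau'>\tau$ that belongs to $\{1,2,4,\dots,T\}$ or satisfies $\eta\sum_{\tau\le t\le\tau'}|M_t-M_\tau|^2\ge1$. In the second case,

$$1\le\sqrt{2(\tau'-\tau)}\max_{\tau\le t\le\tau'}|M_t-M_\tau|.$$

Sum this over the segments in $[t,2t]$. Cauchy–Schwarz, Doob's inequality and orthogonality of increments bound their expected number for $Y$ by $1+\sqrt{8d_T}$. The interval $[0,1]$ contributes $O(1)$. The expected total is $O(\sqrt{1+d_T}\log T)$.

One round samples one segment of the Euler chain. Draw $T^9$ paths with constant drift $M_\tau$, and evaluate $\mathsf m$ at all their grid points. This gives the end of each proposed segment and its likelihood ratio. The ratio is an exponential martingale with quadratic variation at most one, so its second moment is at most $e$. Rejection sampling with the ratio truncated at $T^8$ therefore has total variation error $O(T^{-8})$.

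Output $0$ if $T^3$ rounds are exceeded. Otherwise output the projection of $Y_T/T$ onto the unit ball of $\mathcal H$. The expected number of rounds is $O(\sqrt{1+d_T}\log T)$, the number of evaluations is $O(T^{21})$, and $W_2^2=O((1+\operatorname{Tr}Q)/T)$. Finally, $d_T\le CT$ in part 2 and $d_T\le CT^{1/(1+2s-2\beta)}$ in part 3. Solving for $T$ completes the proof. ∎

## C Proof of Theorem 3.2

We construct a random instance, state two lemmas, and deduce the theorem. The lemmas are proved afterwards. In this appendix $C$ denotes a set of vertices.

### C.1 The random instance

**Parameters.** Set

$$B=N^4,\quad q=2B^{20},\quad k=\lceil6\log_2q\rceil,\quad\delta=2^{-k},\quad\epsilon=B^{-5},\quad\varsigma=4^{-B},\quad\gamma=10^{-4}.$$

Let $m$ be a large constant power of $4$. Let $L$ be a constant multiple of $k$, with $L/k$ large in terms of $m$. Put

$$p=2^{-L},\qquad K=6mRL,\qquad n=4KL/\gamma.$$

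Thus $p$ is below any fixed power of $\delta$ or $m^{-k}$ that we need. The constants in $2^{O(k)}$ do not depend on $m$ or $L/k$. We take $N$ large in terms of all constants.

**Slots.** Let $\mathcal B=\{0,\dots,m-1\}^k$. Slot $0$ is the first column. Its base law is the equal mixture of the uniform laws on $\mathcal B$ and on $\{-m,\dots,2m-1\}^k$. Each of the slots $1,\dots,K$ consists of $n/k$ further columns, each uniform on $\mathcal B$. So $k'=1+Kn/k$. The product base law has finite support $\mathcal X$, and each point has probability at least $2^{-B}$.

A *pattern* $x$ assigns values to a set $T$ of slots, possibly empty. For $g:\mathcal X\to\mathbb R$, let $g(x)$ be its conditional base mean given $x$, and let $|g|$ be its Euclidean norm. **Every function is taken to vanish on a union of patterns whose slots overlap.** Put

$$\Lambda_T=|T|!\,(4K)^{-|T|},\qquad\Lambda(x)=\Lambda_T\Pr(x),\qquad\|\phi\|=\sum_x\Lambda(x)|\phi(x)|,$$

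where $\Pr(x)$ is the base probability. Then $\sum_x\Lambda(x)\le2$.

**The graph.** A potential vertex $v$ has a pattern $x_v$ on slots $T_v$, a probability $\sigma_v\le1/2$ and a weight $w_v$. There are two kinds.

- *Ordinary vertices.* There is one for each pattern on a single slot in $[K]$ and each integer $0\le\tau<n$. It has $\sigma_v=2^\tau m^{-n}$ and $w_v=2^{-\tau}/n$.
- *Decoys.* There are $2^{2B^2}$ for each pattern $x$ and each integer $0\le\tau<B^2$. They have $\sigma_v=\Lambda(x)2^{\tau-2B^2}$ and $w_v=\alpha B^{-2}2^{-\tau}$, where $\alpha=\gamma/(K+2)$.

The graph $G$ contains each $v$ with probability $\sigma_v$, and joins each pair with probability $p$, all independently. Put $a_v=\sigma_vw_v$, $a(C)=\prod_{v\in C}a_v$ and $x_C=\bigcup_{v\in C}x_v$. Let $w(C)=p^{-\binom{|C|}2}\prod_{v\in C}w_v$ if $C$ is a clique of $G$, and $w(C)=0$ otherwise. With $y^C=\prod_{v\in C}y_v$, define the multilinear polynomial

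$$F_g(x;y)=\sum_Cw(C)\,g(x\cup x_C)\,y^C.$$

**The null measure.** For independent standard Gaussians $\xi_S$ and $\xi_x$, set

$$\nu(g)=\sum_Cw(C)\Big(1+\sum_{S\subset C}\epsilon^{|S|+1}\xi_S\Big)g(x_C)+\varsigma\sum_{x\in\mathcal X}\xi_xg(x).$$

Given $G$, this is Gaussian with mean $F_g(\emptyset;1)$ and variance

$$\Sigma(g)=\epsilon^2[F_g]^2+\varsigma^2|g|^2,\qquad\text{where }[P]^2=\sum_S\epsilon^{2|S|}\big(\partial_SP(\emptyset;1)\big)^2.$$

Here $\partial_S$ differentiates in the variables $y_v$, $v\in S$.

**The secret.** Let $o(C)$ be the number of ordinary vertices in $C$. For $u\in\mathcal B$, viewed as a pattern on slot $0$, define

$$\Gamma(C)=\big(4\cdot4^{-o(C)/K}(1-4^{-o(C)/K})\big)^k,\qquad F_g^\Gamma(u)=\sum_Cw(C)\Gamma(C)\,g(u\cup x_C).$$

Note that $0\le\Gamma(C)\le\min\{1,(6|C|/K)^k\}$. Let $\mathcal U$ consist of $m^{k/2}$ independent uniform points of $\mathcal B$, and put

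$$\Delta(g)=\tfrac14\big(\mathbb E_{u\in\mathcal U}F_g^\Gamma(u)-\mathbb E_{u\in\mathcal B}F_g^\Gamma(u)\big).$$

The hard law $\mu$ will be $\nu+\Delta$, normalized.

### C.2 Levels and cores

A *list* consists of at most $B$ functions of the form $f$ or $x_{ij}f$, with $f$ as in (1). The algorithm's queries, together with the constant $1$, form a list. Each listed function is a product over matrix entries.

**Tame columns.** This is the only place where the shared coefficients $t_i$ are used. Fix a list and a column other than the first. Let $\phi(u,c)$ be a linear combination of the factors of the listed functions on the first column $u$ and this column $c$. Since $u_i^2+c_i^2=((u_i+c_i)^2+(u_i-c_i)^2)/2$, we can write

$$\phi(u,c)=\sum_{l\le2B}A_l(u+c)A_l'(u-c),$$

with the $A_l$ independent of $\phi$. Fix $u\in\mathcal B$. On each of the $2^k$ parity classes of $\mathcal B$, let $\kappa_u$ be an envelope of the span of the functions $A_l(u+\cdot)$. Then

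$$|\phi(u,c)|\le\kappa_u(c)\,\mathbb E_{c'\equiv c\ (\mathrm{mod}\ 2)}\Big|\phi\Big(u+\frac{c'-c}2,\frac{c'+c}2\Big)\Big|.$$

Call $c$ *tame for $u$* if $\kappa_u(c)\le2B4^k$. All but a $4^{-k}$ fraction of values are tame. The point on the right determines $(c,c')$, so its law is at most $2\cdot6^k$ times the base law. Hence

$$\mathbb E_c\big[|\phi(u,c)|\,\mathbf 1\{c\text{ tame for }u\}\big]\le2^{O(k)}\,\mathbb E|\phi|,\tag{2}$$

where the last mean is over both columns.

Call a pattern on one slot in $[K]$ *wild* if, for some $u\in\mathcal B$, none of its columns is tame. Wild patterns have total probability at most $m^k4^{-n}$.

**Levels.** Let $\kappa_T$ be an envelope of the span of the $T$-factors of the list. For a pattern on $T$ put

$$\kappa(x)=1+\kappa_T(x)+4^nm^{-k}\mathbf 1\{x\text{ wild}\}.$$

The *level* $\ell(v)$ is the integer with

$$p^{\ell(v)+1}<w_v\kappa(x_v)/\Lambda_{T_v}\le p^{\ell(v)}.$$

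Ordinary vertices with wild patterns have level at most $0$. The numbers $b_v=a_v\kappa(x_v)/\Lambda_{T_v}$ satisfy $\sum_{v:T_v=T}b_v\le B^2$. Therefore

$$\sum_{v\text{ ordinary},\ \ell(v)\le l}\sigma_v\le B^3p^{-l-1}.\tag{3}$$

We need only finitely many level functions. Choose an orthonormal basis of the span of each list, padded with zeros. Call two lists equivalent if the values of their bases lie in the same cells of the grid $2^{-B^6}\mathbb Z$. These values are polynomials of degree at most $B$ in at most $2B^2$ parameters, so Warren's bound gives $2^{O(B^8)}$ classes. Fix a representative of each class. *From now on, the levels of a list are those of its representative.*

**Cores.** A set $S\supset D$ with $|S|\le B^2$ is a *core over $D$* if $\ell(v)\le|S|$ for all $v\in S\setminus D$. A *core* is a core over $\emptyset$. For any $g$, define

$$\Psi_l(x)=\sum_{J\text{ ordinary, all levels}>l}a(J)\,g(x\cup x_J),\qquad\psi_g(S)=\|\Psi_{|S|}(\cdot\cup x_S)\|,$$

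$$\omega_g(S)=w(S)\psi_g(S),\qquad\Omega(g)=\varsigma|g|+\sum_{S\text{ core}}\omega_g(S).$$

Each $\psi_g(S)$ is a seminorm in $g$ that does not depend on $G$. The norm $\Omega$ is increasing in $G$.

**Summation bounds.** Since $\binom ji\,i!\,(j-i)!=j!$, for each $i$ we have

$$\sum_{x'\text{ on }i\text{ slots}}\Lambda(x')\|\phi(\cdot\cup x')\|\le\|\phi\|.\tag{4}$$

Thus $\sum_va_v\|\phi(\cdot\cup x_v)\|$ is at most $4K\|\phi\|$ over all ordinary vertices, and at most $\gamma\|\phi\|$ over all decoys. Over the ordinary vertices of one level it is at most $\gamma\|\phi\|$, because each pattern has at most $L$ values of $\tau$ on that level.

Let $I$ range over the $i$-sets whose ordinary vertices have levels among $h$ given values. Then

$$\sum_Ia(I)\|\phi(\cdot\cup x_I)\|\le\frac{(\gamma(h+1))^i}{i!}\|\phi\|\le\gamma^ie^{h+1}\|\phi\|.\tag{5}$$

By inclusion–exclusion, $\Psi_{l+i}=\sum_J(-1)^{|J|}a(J)\Psi_l(\cdot\cup x_J)$, over ordinary $J$ with levels in $(l,l+i]$. Raising $l$ by $i$ thus costs a factor at most $e^{\gamma i}$. For the same range of $I$, disjoint from $D$,

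$$\sum_Ia(I)\,\psi_g(D\cup I)\le(2\gamma)^ie^{h+1}\psi_g(D).\tag{6}$$

**Lemma C.1.** *With probability $1-O(1/B)$, all cliques of $G$ have at most $B^2$ vertices, $Z:=F_1(\emptyset;1)\ge2^{K-1}$, and the following hold for every list and every $g$ in its span.*

*(a) $\Omega(g)\le q^4\sqrt{\Sigma(g)}$.*

*(b) $\sum_{D\subset H}\omega_g(D)\le3\Omega(g)$ whenever $|H|\le\delta^{-2}$.*

*(c) If $G'$ arises from $G$ by deleting one edge or at most $B^2$ vertices, then*
$$[F^G_g-F^{G'}_g]\le2\big(\Omega^G(g)-\Omega^{G'}(g)\big)+\delta\,\Omega^G(g).$$

*(d) $\max_{u\in\mathcal B}|F_g^\Gamma(u)|\le2^{O(k)}\big(\Omega(g)+m^k\sum_{S\text{ core}}\Gamma(S)\omega_g(S)\big)$.*

**Transcripts.** Fix the random seed of the algorithm. We give it unnormalized integrals, including that of $1$, and extend it arbitrarily to answers that come from no positive measure. Let $V_r$ be the span of the functions queried through round $r$. It is determined by the answers of the first $r-1$ rounds.

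Discard linearly dependent queries. Successive conditioning shows that, given $G$, the density of the transcript under $\nu$ is the Gaussian density of the answers with the queries held fixed. The squared Mahalanobis residual is a sum of at most $B$ squared standard Gaussians. So the residual is at most $B$ with probability $1-O(1/B)$. Call a run *good* if this holds and $G$ satisfies Lemma C.1.

**Lemma C.2.** *Run the algorithm on $\nu$. With probability $1-O(1/B)$, every $g\in V_R$ satisfies*
$$\sum_{S\text{ core},\ |S|>RL}\omega_g(S)\le Rp\,\Omega(g).$$

### C.3 Proof of the theorem

**The instance is valid.** By Gaussian tails and a union bound over the $2^{O(B^4)}$ cliques and points, with probability $1-O(1/B)$ the measure $\nu$ lies within a factor $1\pm2/B$ of its mean given $G$. The measure subtracted in $\Delta$ is at most half of that mean. Hence $\nu+\Delta$ is positive, with mass at most $1.01Z$.

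We have $1-\Gamma(C)\le9k(o(C)/K-1/2)^2$. Under the mean weights of decoy-free cliques, which have total mass $2^K$, the count $o(C)$ is binomial$(K,1/2)$. Cliques containing a decoy have mean mass at most $(e^{2\alpha}-1)2^K$. Thus

$$\mathbb E[Z-F_1^\Gamma]\le\big(9k/(4K)+e^{2\alpha}-1\big)2^K\le10^{-4}\,2^K.$$

With probability at least $0.98$, therefore, $\mu$ is a probability law whose first column lies in $\mathcal U$ with probability at least $1/5$.

**The secret is hidden.** Run the algorithm on $\nu$, so that the run is independent of $\mathcal U$. On a good run satisfying Lemma C.2, the choice $K=6mRL$ gives

$$\sum_{S\text{ core}}\Gamma(S)\omega_g(S)\le(m^{-k}+Rp)\,\Omega(g)\qquad(g\in V_R).$$

Parts (a) and (d) then give $\max_u|F_g^\Gamma(u)|\le2^{O(k)}\sqrt{\Sigma(g)}$. Summing variances over a $\Sigma$-orthonormal basis, and taking $m$ large,

$$\mathbb E_{\mathcal U}\sup_{g\in V_R}\frac{\Delta(g)^2}{\Sigma(g)}\le B\,m^{-k/2}2^{O(k)}\le B^{-5}.$$

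A ball of radius $\sqrt k$ contains at most $7^k$ integer points. So, with probability $1-O(1/B)$, the residual is at most $B$, the shift $\Delta$ has Mahalanobis norm at most $B^{-2}$, and the output is farther than $\sqrt k$ from $\mathcal U$.

On these transcripts, the density under $\nu+\Delta$ is at least $e^{-2/B}$ times the density under $\nu$. The output is therefore far from $\mathcal U$ with probability $1-O(1/B)$ under $\nu+\Delta$ as well. Averaging over the seed and fixing a suitable instance proves the theorem. ∎

### C.4 Proof of Lemma C.2

For a graph $G$ and a transcript, define a measure on cliques by

$$\pi_r^G(S)=\sum_{r'\le r}\mathbf 1\{S\text{ is a core}\}\sup_{g\in V_{r'}}\frac{\omega_g(S)}{\Omega^G(g)},$$

where term $r'$ uses the levels of the list at round $r'$. By Auerbach's lemma its total mass is at most $B^2$. Write $\pi_r^G(v)=\sum_{S\ni v}\pi_r^G(S)$ and $H_r^G(t)=\{v:\pi_r^G(v)\ge t\}$. Then $|H_r^G(t)|\le B^4/t$. We prove by induction that

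$$\pi_r^G(|S|>rL)\le rp.\tag{7}$$

**Step 1: switching.** Fix $r$, and let $\mathbf a$ be the transcript of the first $r-1$ rounds. Call a subgraph $G'$ as in (c) *close* if the destroyed cliques have $\pi^G_{r-1}$-mass at most $B^2\delta$. Deletions never decrease the mass of a surviving clique. For close $G'$, they increase its $\pi_{r-1}$-mass by a factor of at most $1.1$.

On a good run, (a) and (c) give $[F_g^G-F_g^{G'}]\le q^{-1}\sqrt{\Sigma(g)}$ on $V_{r-1}$ for close $G'$. Means and standard deviations therefore change by at most $q^{-1}\sqrt{\Sigma(g)}$, and the log-density of $\mathbf a$ changes by $O(B^2/q)$. At the cost of a factor $2$, we may thus generate $\mathbf a$ from $G'$.

The deleted variables are then independent of $(G',\mathbf a)$. Moreover, the law of $G-U$ is at most $2^{|U|}$ times that of $G$, and the law of $G-uv$ is at most twice that of $G$. For $\phi\ge0$ and disjoint $D,U$, this gives

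$$\mathbb E\big[w(D\cup U)\,\phi(G-U,\mathbf a);\ \text{good},\ G-U\text{ close}\big]\le2^{|U|+1}a(U)\,\mathbb E\big[w(D)\phi(G,\mathbf a)\big],\tag{8}$$

$$\mathbb E\big[\phi(G-uv,\mathbf a);\ uv\in G,\ \text{good},\ G-uv\text{ close}\big]\le4p\,\mathbb E\,\phi(G,\mathbf a).\tag{9}$$

**Step 2: few cliques of heavy vertices.** Apply (9) to the indicator that $u,v\in H_r(\delta^3)$, and sum over pairs and rounds. Outside probability $4RpB^8\delta^{-6}$, every edge $uv$ with $\pi^G_{r-1}(v)\le\delta$ has an endpoint outside $H_r^{G-uv}(\delta^3)$. Write $v\to u$ at round $r$ if $\pi_r^G(v\in S,\ u\notin S)\le\delta^3$. Every such edge then satisfies $v\to u$ or $u\to v$.

Call a vertex set *$l$-sparse* if it has no clique larger than $l$, and at most $\delta^{-2}B^j$ cliques of size $l-j$ for each $j\ge0$.

**Claim.** *If (7) holds at round $r$, then $H_r^G(\delta/4)$ is $rL$-sparse.*

At most $8B^5/\delta$ of the values $\pi_{r'}(v)$, $r'\le r$, reach $\delta/8$. Choose $\vartheta\in[\delta/8+\delta^3,\delta/4]$ so that none lies in $[\vartheta-\delta^3,\vartheta)$. Given a nonempty clique $D\subset H_r(\delta/4)$, let $r'$ be least with $D\subset H_{r'}(\vartheta)$. Put $U=D\setminus H_{r'-1}(\vartheta)$, and consider arrows at round $r'$.

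For $v\in U$ and $u\in D\setminus U$, the arrow $u\to v$ would give $\pi_{r'-1}(v)\ge\vartheta-\delta^3$, contrary to the choice of $\vartheta$. So $v\to u$. Within $U$ the arrows contain a tournament. By Landau's lemma, some $v\in U$ satisfies

$$D\subset D(v,r'):=\{u:\pi_{r'}(v\in S,\ u\notin S)\le2\delta^3\}.$$

Any $rL+1$ elements of $D(v,r')$ would lie together in cliques of total mass at least $\delta/10$, contradicting (7). Hence every clique is contained in one of at most $8B^5/\delta+1$ sets of size at most $rL\le B$. This proves the claim.

**Step 3: peeling.** Assume (7) at round $r-1$, and put $l=(r-1)L$. Let $S$ be a clique that is a core at round $r$. Repeatedly delete a vertex of $S$ whose $\pi_{r-1}$-mass in the current graph is below $\delta$. This ends with $S=D\cup U$, where $U$ is the deleted set and $D\subset H^{G-U}_{r-1}(\delta)$.

The graphs $G-U$ and $G-v$, for $v\in U$, are close, and

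$$H_{r-1}^{G-U}(\delta)\subset H_{r-1}^{G-v}(\delta/2)\subset H_{r-1}^G(\delta/4).$$

These sets are $l$-sparse by the claim. In particular $|D|=l-j$ for some $j\ge0$.

We can exclude ordinary $v\in U$ with $\ell(v)\le|D|-j-2$. Indeed, apply (8) with the single vertex $v$ to count pairs $(D,v)$ for which $H_{r-1}^{G-v}(\delta/2)$ is $l$-sparse and contains $D$, and $D\cup\{v\}$ is a clique. Each pair receives the factor $4\sigma_vp^{|D|}$. By (3), the expected count is at most $4\sum_j\delta^{-2}B^{j+3}p^{j+1}\le B^{-3}$.

The ordinary vertices of $U$ thus have levels among the $|U|+j+2$ values from $|D|-j-1$ to $|D|+|U|$.

**Step 4: first moment.** On $V_r$ consider the norm

$$g\mapsto\varsigma|g|+\sum_{D\subset H_{r-1}^{G-U}(\delta)}\omega_g(D).$$

It is determined by $(G-U,\mathbf a)$, and by (b) it is at most $4\Omega^G$. For an Auerbach basis $(g_b)$ of this norm, $\sup_g\omega_g(S)/\Omega^G(g)\le4\sum_b\omega_{g_b}(S)$.

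Multiply by $4^{|S|-l}$, apply (8) for each pair $(D,U)$, and then sum over $U$ using (6). The expectation of $\sum_{S\text{ core}}4^{|S|-l}\sup_g\omega_g(S)/\Omega^G(g)$, restricted to the events above, is at most

$$4\,\mathbb E\sum_b\ \sum_{\substack{D\subset H^G_{r-1}(\delta)\\ j:=l-|D|\ge0}}\omega_{g_b}(D)\sum_{i\ge0}2^{i+1}4^{i-j}(2\gamma)^ie^{i+j+3}\le200B.$$

Here $(g_b)$ is now the basis determined by $(G,\mathbf a)$, so that $\sum_D\omega_{g_b}(D)\le1$. By Markov's inequality, outside probability $200Bp$, round $r$ contributes at most $4^{-L}/p=p$ to $\pi_r(|S|>l+L)$. This proves (7), and summing the failure probabilities proves the lemma. ∎

### C.5 Proof of Lemma C.1

The expected number of vertices is at most $2^{B^2+2}$, and $\mathbb E\sum_{|C|=i}w(C)\le(K+1)^i/i!$ with $K\le\sqrt B$. By first moments, with probability $1-O(1/B)$,

$$|G|\le2^{B^2+B},\quad\max_{C\text{ clique}}|C|\le B^2,\quad\sum_Cw(C)\le2^B,\quad\sum_{|C|>B}w(C)\le2^{-9B}.\tag{10}$$

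On this event, both sides of (a)–(d) are seminorms of $g$ bounded by $2^{O(B^5)}|g|$. Each right side is at least $\delta\varsigma|g|$. Every unit $g$ in the span of a list is within $2^{-B^6/2}$ of one of $2^{O(B^7)}$ fixed functions in the span of its representative.

It therefore suffices to treat these fixed functions, with room left in the term $\varsigma|g|$. A union bound over them, over representatives and over the $2^{O(B^4)}$ sets of size at most $B^2$ allows us to ignore events of probability $2^{-q}$. Fix a representative and such a $g$, and drop the subscript $g$.

Let the $y_v$ be independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. For $a=1,2$ put

$$\|P\|_a=\sum_x\Lambda(x)\big(\mathbb E_y|P(x;y)|^a\big)^{1/a}.$$

For multilinear $P$, we have $[P]^2=\mathbb EP(\emptyset;z)^2$ whenever the $z_v$ are independent with mean $1$ and variance $\epsilon^2$. In particular $[P]\le\|P\|_2$.

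**Step 1: expansion around a core.** Call $J$ *$l$-spread* if its $i$th smallest level exceeds $l+i$ for every $i$. This property passes to subsets.

Given a clique $C\supset D$, take the largest $l$ such that $|D|+\#\{v\in C\setminus D:\ell(v)\le l\}\ge l$. This splits $C$ uniquely into a core $S$ over $D$, of size $l$, and an $l$-spread set. Hence

$$y^D\partial_DF=\sum_{S\text{ core over }D}w(S)\,y^SP_S,\qquad P_S=\sum_{\substack{J\ |S|\text{-spread}\\J\cap S=\emptyset}}a(J)\,g(\cdot\cup x_S\cup x_J)\,Y_J.\tag{11}$$

Here $Y_J=y^J\mathbf 1_J/\mathbb E\mathbf 1_J$, and $\mathbf 1_J$ indicates that $J$ is present with all edges within $J$ and from $J$ to $S$.

**Claim.** *For every clique $S$, there is a decomposition $P_S=\sum_{i\ge0}P_S^{(i)}$, with $P_S^{(i)}$ of degree at most $i$, such that*

$$\|P_S^{(i)}\|_2\le p^{i/4}\psi(S)\quad(i\ge1),\qquad\|P_S-\Psi_{|S|}(\cdot\cup x_S)\|_2\le\psi(S)/100.\tag{12}$$

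Put $l=|S|$. As in the decomposition of Hoeffding (1948), let $\chi_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}Y_{J'}$, so that $Y_C=\sum_{J\subset C}\chi_J$. Averaging over all variables that touch one vertex of $J$ sends $\chi_J$ to zero.

For $I$ with ordinary part $I_o$ and decoy part $I_d$, put

$$\zeta(J,I)=\sum_{I'\subset I_o}(-1)^{|I_o\setminus I'|}\,\mathbf 1\{J\cup I_d\cup I'\text{ is }l\text{-spread}\}.$$

Möbius inversion over the ordinary vertices of level above $l$ gives the decomposition, with

$$P_S^{(i)}=\sum_{|J|=i}\sum_Ia(J)a(I)\,\zeta(J,I)\,\Psi_l(\cdot\cup x_S\cup x_I\cup x_J)\,\chi_J.\tag{13}$$

Here $S,I,J$ are disjoint, and the ordinary vertices of $I$ have levels above $l$.

We have $|\zeta|\le2^{|I|}$, and $\zeta=0$ unless $J$ is spread. A vertex of level above $l+i+|I|$ never affects whether a subset of $J\cup I$ is spread. So $\zeta=0$ unless all ordinary levels in $I$ lie in $(l,l+i+|I|]$. By (5), summing over $I$ with the factor $2^{|I|}$ costs at most $2e^{i+1}$. When $i=0$, the terms with $I\ne\emptyset$ contribute at most $\psi(S)/200$.

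For $i\ge1$, write the sum over $J$ as $1/i!$ times a sum over ordered tuples. Fix $x$, $I$ and the slot sets $T_1,\dots,T_i$ of the tuple. As a function of the pattern on $T_j$, $\Psi_l$ lies in the span of the $T_j$-factors of the list. Applying the envelopes one at a time bounds the coefficient of $\chi_J$ by $2^{|I|}A\prod_{v\in J}b_v$, where

$$A=\Lambda_{T_1}\cdots\Lambda_{T_i}\ \mathbb E_{x'\text{ on }T_1\cup\dots\cup T_i}\big|\Psi_l(x\cup x_S\cup x_I\cup x')\big|.$$

Expand the $q$th moment of this partial sum, over $G$ and $y$. A term $(J_1,\dots,J_q)$ vanishes unless each of its vertices occurs at least twice. So the sets $O_j=J_j\cap\bigcup_{j'<j}J_{j'}$ have total size at least $qi/2$. Also

$$\mathbb E\prod_j|\chi_{J_j}|\le2^{qi}\,\mathbb E\prod_jY_{J_j}\le2^{qi}\prod_j\max Y_{O_j},$$

because after removing the factors $Y_{O_j}$, each mean-one variable occurs at most once. For a spread set $O$ of size $h$,

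$$\max Y_O\prod_{v\in O}b_v\le p^{\sum_O\ell(v)-h-lh-\binom h2}\le p^{h}.$$

There are at most $(qi)^{qi}$ patterns of coincidences, and each new vertex sums to at most $B^2$. The $L^q$ norm of the partial sum is thus at most $2^{|I|}A(2qiB^2p^{1/2})^i$.

Divide by $i!$, and sum over $x$, $I$ and the $T_j$ using Minkowski's inequality and (4). The $L^q$ norm of $\|P_S^{(i)}\|_2$ is at most $(p^{1/4}/4)^i\psi(S)$. Markov's inequality proves the claim.

The claim also applies to $g=1$ with $\kappa\equiv1$. There $\Psi_0(\emptyset)\ge(2-L/n)^K$ and $\psi(\emptyset)\le2\Psi_0(\emptyset)$. Hence $Z\ge P_\emptyset(\emptyset;1)\ge2^{K-1}$.

**Step 2: proof of (c).** The difference $F^G-F^{G'}$ consists of the destroyed monomials. Use (11) with $D=\emptyset$. A destroyed core contributes at most $w(S)[y^SP_S]\le2\omega(S)$.

For a surviving core, inclusion–exclusion writes the destroyed part of $P_S$ as a sum of terms $\pm y^O\partial_OP_S$. There are at most $B^{2j}$ sets $O$ of each size $j\ge1$. Since $[y^O\partial_OP]\le(2/\epsilon)^{|O|}[P]$, the contribution is at most

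$$2\omega(S)\sum_{i\ge1}(4B^2/\epsilon)^ip^{i/4}\le\delta\,\omega(S)/2.$$

**Step 3: exceptional vertices.** We show that each clique $D$ has a set $\operatorname{Ex}(D)$ of at most $qB^2$ vertices, disjoint from $D$, such that

$$\sum_{\substack{S\ne D\text{ core over }D\\S\cap\operatorname{Ex}(D)=\emptyset}}\omega(S)\le\omega(D)/10.\tag{14}$$

This is the deletion method of Janson and Ruciński (2004). By (6) we may assume $\psi(D)>0$. Define $\mathbf 1_U$ relative to $D$, as in Step 1. Consider the following nonnegative terms:

- $a(U)\psi(D\cup U)\mathbf 1_U/\mathbb E\mathbf 1_U$, for each $U$ with $1\le|U|\le B^2$ whose ordinary levels lie in $[|D|-1,|D|+|U|]$;
- $\psi(D)\mathbf 1_{\{v\}}$, for each ordinary $v$ with $\ell(v)\le|D|-2$.

By (3) and (6), their total mean is at most $\psi(D)/20$. Terms with disjoint vertex sets are independent. So the sum of products of $q$ pairwise disjoint terms has mean at most $(\psi(D)/20)^q$.

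If every deletion of at most $qB^2$ vertices leaves a total above $\psi(D)/10$, this sum of products exceeds $(\psi(D)/10)^q$. That has probability at most $2^{-q}$. Otherwise some deletion leaves a total of at most $\psi(D)/10$, and in particular no term of the second kind. This gives (14).

**Step 4: cores do not cancel.** Fix $H$ with $|H|\le\delta^{-2}$. We classify vertex sets by a decision tree. It keeps a set $D$ of accepted vertices and a set $X$ of rejected ones, both initially empty. While $D$ is a clique and $H\cup\operatorname{Ex}(D)$ has an untested vertex, it tests the first such vertex, and accepts it if it belongs to the input.

An input reaches the leaf $(D,X)$ exactly when it contains $D$ and avoids $X$. Every leaf has $|X|\le|H|+2qB^4\le p^{-1/2}$.

Sort the monomials of $F$ by their leaves. Only leaves with $D$ a clique occur, and for them $\operatorname{Ex}(D)\subset X$. The corresponding part of $F$ is $F_{D,X}=y^D\partial_DF|_{y_X=0}$. Setting $y_X=0$ increases $\|\cdot\|_1$ by a factor of at most $(1-p)^{-|X|}\le1.01$. So (11), (12) and (14) give $\|F_{D,X}\|_1\ge0.8\,\omega(D)$.

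Now run the tree on the support of $y$. The polynomial $F_{D,X}$ vanishes unless this support contains $D$, and it is independent of $y_X$. Thus all but a fraction $p|X|$ of its $L^1$ norm lies on the event that $y$ reaches $(D,X)$. These events are disjoint, so

$$\|F\|_1\ge(1-2p^{1/2})\sum_{\text{leaves}}\|F_{D,X}\|_1\ge\tfrac34\sum_{\text{leaves}}\omega(D).$$

By (14), the cores reaching $(D,X)$ have total $\omega$-mass at most $1.1\,\omega(D)$. Each clique $D\subset H$ reaches a leaf whose accepted set is $D$. Using also (11) and (12) for the last inequality, we obtain

$$\sum_{S\text{ core}}\omega(S)\le2\|F\|_1,\qquad\sum_{D\subset H}\omega(D)\le\tfrac43\|F\|_1\le2\sum_{S\text{ core}}\omega(S).\tag{15}$$

This proves (b).

**Step 5: proof of (a).** By (15) it suffices to show $\|F\|_1\le q^3[F]+\varsigma|g|$. This is the purpose of the decoys.

Let the $z_v$ be independent, equal to $0$ with probability $\rho=\epsilon^2/(1+\epsilon^2)$ and to $1+\epsilon^2$ otherwise. They have mean $1$ and variance $\epsilon^2$. Put $\bar b=2^{B^2/2}|g|$ and

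$$N_z=\sum_x\Lambda(x)\,\mathbb E_y\min\{|F(x;zy)|,\bar b\}.$$

By (10), the monomials of degree at most $B$ contribute at most $\bar b$ pointwise. Jensen's inequality and the last bound in (10) then give $\mathbb E_zN_z\ge\|F\|_1-2^{1-9B}|g|$.

Condition on the graph induced by the present vertices with $z_v\ne0$, which determines $N_z$. Suppose that it has at most $2^{B^2+B}$ vertices. For each $(x,\tau)$, at least half of the potential decoys lie outside it. Each of them is independently present with probability at least $\rho\sigma_v$, and has fresh edges. For such a present decoy,

$$\partial_vF(\emptyset;z)=w_vF(x_v;zy^v),$$

where $y^v$ is its adjacency vector divided by $p$, which has the law of $y$.

Put $t=N_z/q^2$, and suppose $t\ge2^{-B^2}\bar b$. For $a\ge0$ we have $\sum_{\tau<B^2}2^\tau\mathbf 1\{2^\tau t\le a\}\ge\min(a,\bar b)/t-1$. So the expected number of these decoys with $|F(x_v;zy^v)|\ge2^\tau t$ is at least $\rho(q^2-2)/2\ge2q$. Outside probability $e^{-2q}$ one of them exists. Including the case of smaller $t$, we get

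$$N_z\le q^2B^2\alpha^{-1}\max_v|\partial_vF(\emptyset;z)|+q^22^{-B^2}\bar b.$$

Outside probability $e^{-q}$ over $G$, this fails with probability at most $e^{-q}$ over $z$. Average over $z$, using $N_z\le2\bar b$ and $\mathbb E_z\sum_v(\partial_vF(\emptyset;z))^2\le B^2\epsilon^{-2}[F]^2$. This proves the required bound.

**Step 6: proof of (d).** Write $\Gamma(C)=\sum_t\beta_t\,t^{o(C)}$, where $t$ ranges over $4^{-j/K}$ for $k\le j\le2k$. Then $\sum_t|\beta_t|=8^k$ and $0\le1-t\le3k/K$.

For each $t$, multiply the ordinary weights by $t$, keep the levels, and mark the resulting objects by a superscript $t$. Step 1 uses only upper bounds on weights, so it applies to these $k+1$ systems too. We have

$$F^\Gamma(u)=\sum_{S\text{ core}}w(S)\sum_t\beta_t\,t^{o(S)}P_S^t(u;1),\qquad\Psi_l^t=\sum_{I'}(t-1)^{|I'|}a(I')\Psi_l(\cdot\cup x_{I'}),$$

where $I'$ ranges over ordinary sets with levels above $l$. By (4), the sum over $I'$ costs at most $e^{4K(1-t)}\le e^{12k}$.

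Since $\Lambda(u)\ge m^{-k}/(8K)$, the terms with $i\ge1$ in (12) contribute at most $2p^{1/4}e^{12k}\psi(S)/\Lambda(u)\le\psi(S)$ to $|P_S^t(u;1)|$. By (13), the remaining term is

$$\sum_{I,I'}\zeta(\emptyset,I)\,t^{o(I)}(t-1)^{|I'|}a(I)a(I')\,\Psi_{|S|}(u\cup x_S\cup x_I\cup x_{I'}).$$

The summands with no ordinary vertex in $I\cup I'$ do not depend on $t$. Their sum $e_S(u)$ satisfies $|e_S(u)|\le2\psi(S)/\Lambda(u)$.

Every other summand contains an ordinary vertex of positive level. Its pattern is not wild, so it has a column that is tame for $u$. By (4) and (5), these summands contribute at most $2e^{12k}\|\phi\|$, where

$$\phi(x)=|\Psi_{|S|}(u\cup x_S\cup x)|\ \mathbf 1\{x\text{ has a column tame for }u\}.$$

Apply (2) to each of the at most $B$ columns, with the other entries of $x$ fixed. Since $\Lambda_T\le4K\Lambda_{T\cup\{0\}}$, we get $\|\phi\|\le2^{O(k)}\psi(S)$. Summing over $t$ and $S$ gives

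$$\Big|F^\Gamma(u)-\sum_{S\text{ core}}w(S)\Gamma(S)e_S(u)\Big|\le2^{O(k)}\sum_{S\text{ core}}\omega(S).$$

This proves (d) and completes the proof of the lemma. ∎
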